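\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dare}{\mathrm{dare}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\Adv}{\mathcal{A}_T}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tR}{\widetilde R}
\newcommand{\hB}{\widehat B}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\textsc{The Regret of Adaptive Linear Quadratic Control with Hints from a Self-Interested Advisor}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive control of a linear-quadratic system with unknown matrices $A$ and $B$ is considered. Hints of guaranteed accuracy about one of these matrices are known to reduce the regret over $T$ steps from order $\sqrt T$ to (poly)-logarithmic. We determine how far this guarantee can be replaced by self-interest. Our hints come from an advisor that knows the system, may say anything, and minimizes its own expected quadratic cost, whose weights are at distance $b$ from the multiples of the controller's weights. The controller commits to its policy, the noise is Gaussian, and the system ranges over a small fixed neighbourhood of any stabilizable pair. For policies whose closed-loop energy is bounded by a constant times the sum of the noise energy and a budget $M\geq T$, the optimal expected regret is of order $bT/\sqrt M$, up to an additive $O(\log T)$. With bounded power ($M=T$) this is $b\sqrt T$, so logarithmic regret survives exactly when $b=O(\log T/\sqrt T)$. For fixed $b>0$ and any finite budget, (poly)-logarithmic expected regret forces the standard deviation of the regret to be nearly linear in $T$. The lower bounds allow arbitrary interactive hints. The upper bound uses a single hint about $B$, knowledge of $b$, and rare random audits at many scales.
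\end{abstract}

\section{Introduction}

In the linear quadratic regulator (LQR) problem, a state $x_t\in\real^n$ is driven by inputs $u_t\in\real^m$ and Gaussian noise $w_t$ according to
\[
x_{t+1}=Ax_t+Bu_t+w_t,
\]
and each step costs $x_t^\top Qx_t+u_t^\top Ru_t$. A controller that knows $A$ and $B$ minimizes the average cost with a fixed linear feedback~\cite{Bertsekas}. A controller that must learn them pays more, and its excess cost over $T$ steps is called the \emph{regret}.

Regret of order $\sqrt T$, up to logarithmic factors, was obtained by optimism in~\cite{AS11} and by certainty equivalence in~\cite{MTR19}. This order cannot be improved in general~\cite{SF20,ZS22}. The reason, already visible in~\cite{Polderman}, is that a fixed feedback does not distinguish between systems with the same closed-loop matrix, although their optimal gains differ. Knowledge of $B$, or of $A$ under a rank condition, removes the obstruction and gives (poly)-logarithmic regret~\cite{CCK20,JP22}. For affine families of systems, the local boundary between the two rates is identified in~\cite{Liu26}.

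Akbari, Gharesifard, and Linder~\cite{AGL22}, following the use of hints in online optimization~\cite{DFHJ17}, showed that exact knowledge is not needed. Their controller periodically receives a hint $\gamma_i(B-\hB_i)+E_i$ that corrects its current estimate $\hB_i$, or a similar hint about $A$. It achieves regret $O(\log^2T)$, provided that $1-\gamma_i$ and $E_i$ tend to zero quickly. They leave the search for other sufficient notions of hint open. Related models allow a prior model with bounded error~\cite{LRM24}, adversarially wrong hints in online optimization~\cite{BCKP20}, or a cooperative sender with a limited bit rate~\cite{HKH26}.

A party that can supply such hints knows the plant, and it may have its own stake in how the plant is run. For instance, the maker of an actuator may weigh control effort more heavily than its customer does. There is then no reason to expect the promised accuracy. The purpose of this paper is to find out what is left of the logarithmic guarantee when the promise is dropped, and the source of the hints is only assumed to act in its own interest.

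Biased advice is a classical subject in economics~\cite{CS82}, and we take several ideas from that literature. These are costly verification~\cite{Townsend}, rare audits backed by large penalties~\cite{Becker,BS87}, penalties that hurt both parties~\cite{AE17}, and the envelope argument for incentive constraints~\cite{MS02}. The closest models combine delegation with costly verification~\cite{HY20}, or allow the verification to be imperfect~\cite{BK19,DBJ25,MWB26}. Strategic experts in online prediction are studied in~\cite{RS17}, and learning to set incentives in a quadratic game in~\cite{GBB26}. In our problem, no verification device or payment is available. Both the evidence and the penalty have to be produced by the control input, and both are paid for in regret. We are not aware of earlier regret bounds for adaptive LQR with strategic hints.

\medskip\noindent\textbf{Contribution:}
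Let $b$ measure how far the advisor's cost weights are from being proportional to $(Q,R)$, and let $M\geq T$ be the controller's energy budget. We prove that the optimal regret is of order $bT/\sqrt M$, up to an additive $O(\log T)$. The lower bound holds for every advisor, even if the controller knows the advisor's weights and may question it at every step. Hence, for fixed $b>0$ and bounded power, no notion of hint improves on the order $\sqrt T$. We also prove that a regret below $c\sqrt T$, for a small constant $c$, needs a heavy tail: up to lower-order terms, the product of its worst-case mean and second moment is at least of order $b^2T^2$.

The matching algorithm asks for one hint about $B$ and audits it with small probability. For small $b$ it does much better than is possible with a hint that is merely known to have error at most $b$. Such a hint leaves a regret of order at least $\min\{b^2T,\sqrt T\}$ when the nominal state matrix is invertible~\cite[Proposition~1]{Liu26}. At $b=T^{-1/4}$ this is $T^{1/2}$, whereas our rate with bounded power is $T^{1/4}$.

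All results concern a known horizon, a controller that can commit to its policy, an advisor that minimizes an expectation, and a small fixed neighbourhood of a stabilizable system. We do not track how the constants depend on this neighbourhood or on the dimensions.

\medskip\noindent\textbf{Mathematical Notation:}
The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Distances between pairs of matrices are Frobenius distances. For a random matrix $X$, we put $\|X\|_{L^p}=(\E\|X\|_F^p)^{1/p}$. The symbol $\preceq$ is the semidefinite order. Sums over $t$ run from $1$ to $T$ unless a range is shown.

\section{Background and Problem Statement}

We first fix notation for the known system, and then describe how the controller and the advisor interact.

\subsection{Discrete-Time Linear Quadratic Regulator Control}

A system is a pair $\theta=(A,B)$ with $A\in\real^{n\times n}$ and $B\in\real^{n\times m}$. Its state obeys
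\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\end{equation}
where the $w_t$ are i.i.d.\ $\mathcal N(0,I_n)$. Noise covariance $\sigma^2I_n$ reduces to this case by scaling. Let $Q,R\succ0$. If $\theta$ is stabilizable, the Riccati equation has a unique positive definite solution $P=P_\theta$. The optimal gain $K=K_\theta=\dare(A,B,Q,R)$ makes $L=L_\theta=A+BK$ stable, and
\begin{equation}\label{eq:ric}
P=Q+K^\top RK+L^\top PL,\qquad RK+B^\top PL=0.
\end{equation}
The optimal average cost is $J_\theta=\Tr P$; see~\cite{Bertsekas}. We also write
\[
\Psi=R+B^\top PB,\qquad \Sigma=\sum_{j\geq0}L^j(L^j)^\top\succeq I_n .
\]
The derivative of the Riccati equation with respect to $P$ is the invertible map $X\mapsto X-L^\top XL$. By the implicit function theorem, the stabilizable pairs form an open set on which all of these matrices are real analytic in $\theta$.

\subsection{Adaptive Control with an Advisor}

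The controller knows $Q$, $R$, $T$, and a set $\Theta$ containing the system. Its regret is
\[
\Reg=\sum_t\big(x_t^\top Qx_t+u_t^\top Ru_t\big)-TJ_\theta .
\]
The advisor knows $\theta$. It has weights $\tQ,\tR\succ0$ and incurs the cost
\[
\Adv=\sum_t\big(x_t^\top \tQ x_t+u_t^\top \tR u_t\big).
\]

The controller first announces a policy $\pi$, which may use a private random seed. The advisor then chooses a strategy $s$, which may also be randomized. At time $t$ both observe $x_t$, the controller may send a query, the advisor replies with a hint, and the controller applies $u_t$. Queries and hints take values in arbitrary measurable spaces. Each party's move is a measurable function of its own seed and of all states, inputs, and messages so far. The two seeds and the noise are independent.

We write $\E_{\theta,s}$ for expectation under system $\theta$ and strategy $s$, with $\pi$ fixed. We let $\mathcal F_t$ be generated by both seeds and $w_1,\ldots,w_{t-1}$, so that $x_t$ and $u_t$ are $\mathcal F_t$-measurable.

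\begin{definition}
A strategy $s$ is \emph{$\nu$-optimal at $\theta$} if $\E_{\theta,s}\Adv\leq\E_{\theta,s'}\Adv+\nu$ for every strategy $s'$.
\end{definition}

The hints of~\cite{AGL22} can be exchanged in this protocol, with the current estimate as the query. The difference is that the advisor now chooses $\gamma_i$ and $E_i$.

\section{Main Result}

We give the lower bound in Section~\ref{sec:lower} and the algorithm in Section~\ref{sec:upper}. Both use the following assumptions.

The eigenvalues of $Q,R,\tQ,\tR$ lie in a known interval $[\alpha_0,\alpha_1]$ with $\alpha_0>0$. Fix any stabilizable $\theta_0=(A_0,B_0)$, with Riccati solution $P_0$ and optimal gain $K_0$, and put $k=\|K_0\|+1$. Define
\begin{align*}
\Theta&=\{(A,B):\|A-A_0\|_F\leq\delta,\ \|B-B_0\|_F\leq\delta\},\\
\Theta^+&=\{(A,B):\|A-A_0\|_F\leq(2k+2)\delta,\ \|B-B_0\|_F\leq\delta\}.
\end{align*}
The radius $\delta\in(0,1/2]$ does not depend on $T$. We take it so small that every pair in $\Theta^+$ is stabilizable and, for some $\ell\in(0,1)$,
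\begin{equation}\label{eq:stab}
\|K_{\theta'}\|\leq k,\qquad \big\|P_0^{1/2}(A+BK_{\theta'})P_0^{-1/2}\big\|\leq1-\ell
\end{equation}
for all $(A,B)\in\Theta$ and $\theta'\in\Theta^+$. This is possible by continuity, since~\eqref{eq:ric} gives $L_{\theta_0}^\top P_0L_{\theta_0}\preceq P_0-Q$.

\begin{definition}
The \emph{conflict} between the advisor and the controller is
\[
b=\frac1{\alpha_1}\min_{\lambda\in\real}\max\big\{\|\tQ-\lambda Q\|,\ \|\tR-\lambda R\|\big\}\in[0,1].
\]
\end{definition}

Next we limit how hard the controller can drive the plant. To cover algorithms with Gaussian exploration, we let the controller's seed include i.i.d.\ vectors $\eta_t\sim\mathcal N(0,I_m)$, which it need not use. We set $W=\sum_t(\|w_t\|^2+\|\eta_t\|^2)$. Fix a constant $\kappa\geq\kappa_0$, where $\kappa_0$ is given by Theorem~\ref{thm:upper}.

\begin{definition}
A policy has \emph{energy budget} $M\in[T,\infty)$ if, for every $\theta\in\Theta$ and every strategy, almost surely
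\[
\sum_t\big(\|x_t\|^2+\|u_t\|^2\big)\leq\kappa(M+W).
\]
\end{definition}

This is a finite $\ell_2$-gain condition with bias $\kappa M$. The case $M=T$ corresponds to bounded average power. The algorithms of~\cite{AGL22} use bounded gains and revert to $K_0$ once $\|x_t\|^2$ exceeds a threshold of order $\log T$. For large enough $\kappa$, they therefore have budget $O(T\log T)$.

Throughout, $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\theta_0,\delta,Q,R,\alpha_0,\alpha_1,\kappa$. They do not depend on $T$, $M$, the policy, or the advisor's weights. Those without subscripts may change from line to line.

\begin{theorem}\label{thm:main}
There are constants $c,C,T_0$ such that the following holds for $T\geq T_0$, $M\geq T$, every advisor with conflict $b>0$, and $0<\nu\leq cbT/\sqrt M$:
\[
c\,\frac{bT}{\sqrt M}-C\ \leq\ \inf_\pi\ \sup_{\theta\in\Theta}\ \sup_s\ \E_{\theta,s}\Reg\ \leq\ C\Big(\frac{bT}{\sqrt M}+\log T\Big).
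\]
Here $\pi$ ranges over policies with energy budget $M$, which may depend on $(\tQ,\tR)$, and $s$ ranges over strategies that are $\nu$-optimal at $\theta$.
\end{theorem}

The two inequalities follow from Theorem~\ref{thm:lower} and from Theorem~\ref{thm:upper} with $\beta=b$.

\section{Arbitrary Hints}\label{sec:lower}

This section shows that no form of communication can beat the rate in Theorem~\ref{thm:main}. The bound holds for every selection of near-optimal strategies, so ties may be broken in the controller's favour.

\begin{theorem}\label{thm:lower}
There are constants $c,C$ with the following property. Let $\pi$ have energy budget $M\geq T$, and let $\nu\leq cbT/\sqrt M$. For each $\theta\in\Theta$, let $s_\theta$ be $\nu$-optimal at $\theta$, and put
\[
r=\sup_{\theta\in\Theta}\E_{\theta,s_\theta}\Reg,\qquad V=\sup_{\theta\in\Theta}\E_{\theta,s_\theta}\Reg^2 .
\]
Then
\begin{equation}\label{eq:lower}
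r\geq c\,\frac{bT}{\sqrt M}-C\qquad\text{and}\qquad r\geq c\min\Big\{\sqrt T,\ \frac{b^2T^2}{V+T}\Big\}-C.
\end{equation}
\end{theorem}

The right-hand side of the second inequality does not involve $M$. A larger budget can therefore reduce the mean of the regret only by making its tail heavier. In particular, the guarantee of~\cite{AGL22} has the following price.

\begin{corollary}
Fix weights $(\tQ,\tR)$ that are not proportional to $(Q,R)$, and consider policies and strategies as in Theorem~\ref{thm:lower} for each $T$. If $r=O(\log^2T)$, then $M=\Omega(T^2/\log^4T)$ and $V=\Omega(T^2/\log^2T)$.
\end{corollary}

The proof has three steps. If the regret is small, the advisor's cost is close to $Tg(\theta)$, where $g(\theta)$ is its average cost under the controller's optimal gain (Lemmas~\ref{lem:decomp} and~\ref{lem:peak}). Next, $g$ increases at a rate of order $b$ in a direction that is invisible under this gain (Lemma~\ref{lem:conflict}). Finally, when the system moves in that direction, the advisor can keep its old strategy and its cost hardly changes (Lemma~\ref{lem:imitate}). These facts are incompatible along a path of constant length. The invisible directions and the derivative of the optimal gain along them are from~\cite{SF20}. Bounding the information in these directions by the regret is the method of~\cite{SF20,ZS22}.

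For stabilizable $\theta$, let $G=G_\theta$ solve $G=\tQ+K^\top\tR K+L^\top GL$, and define
\[
g(\theta)=\Tr G,\qquad D_\theta=\tR K+B^\top GL,\qquad F_\theta=-2PL\Sigma D_\theta^\top\Psi^{-1}.
\]
If $(\tQ,\tR)=(Q,R)$, then $G=P$, $g(\theta)=J_\theta$, and $D_\theta=0$, by~\eqref{eq:ric}.

\begin{lemma}\label{lem:conflict}
The following statements hold.
\begin{enumerate}
\item For $\Delta\in\real^{n\times m}$, the derivative of $g$ at $\theta$ in the direction $(-\Delta K_\theta,\Delta)$ is $\Tr(\Delta^\top F_\theta)$.
\item $\|D_\theta\|\leq Cb$ for all $\theta\in\Theta$.
\item There are constants $c_0,\delta_1>0$ such that, for every advisor, $\Theta$ contains a closed ball of radius $\delta_1$ on which $\|F_\theta\|_F\geq c_0b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let a dot denote the derivative in the stated direction. Then $\dot L=B\dot K$. Differentiating the first equation in~\eqref{eq:ric} and using the second gives $\dot P=L^\top\dot PL$, so $\dot P=0$. Differentiating the second equation now gives $\dot K=-\Psi^{-1}\Delta^\top PL$. Also,
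\[
\dot G=L^\top\dot GL+\dot K^\top D_\theta+D_\theta^\top\dot K .
\]
Hence $\dot g=2\Tr(D_\theta^\top\dot K\Sigma)=\Tr(\Delta^\top F_\theta)$, which is part~1.

The matrices $D_\theta$ and $F_\theta$ are defined for all symmetric pairs $(\tQ,\tR)$. They are linear in this pair and vanish at $(Q,R)$. We may therefore subtract the best multiple of $(Q,R)$ without changing them. By compactness of $\Theta$, this proves part~2. It also shows that $\theta\mapsto F_\theta$ is $Cb$-Lipschitz on $\Theta$.

We claim that if $F_\theta=0$ on all of $\Theta$, then $(\tQ,\tR)$ is a multiple of $(Q,R)$. By~\eqref{eq:ric}, $A=(I_n+BR^{-1}B^\top P)L$, so $L$ is invertible whenever $A$ is. At such points $F_\theta=0$ implies $D_\theta=0$. These points are dense in $\Theta$, so $D_\theta=0$ on $\Theta$.

The set of stabilizable pairs is connected. Indeed, the path $(A+aBK,B)$, $0\leq a\leq1$, leads within this set to $(L,B)$, which can then be scaled to zero. By analyticity, $D_\theta=0$ on the whole set. At $\theta=(aI_n,aX^\top)$, with $X\in\real^{m\times n}$ and $a\to0$, we have
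\[
P=Q+O(a^2),\quad G=\tQ+O(a^2),\quad K=-a^2R^{-1}XQ+O(a^4),\quad L=aI_n+O(a^3).
\]
Thus $D_\theta=a^2(X\tQ-\tR R^{-1}XQ)+O(a^4)$, and so $X\tQ Q^{-1}=\tR R^{-1}X$ for every $X$. Letting $X$ run through the matrices with a single nonzero entry shows that $\tQ Q^{-1}=\lambda I_n$ and $\tR R^{-1}=\lambda I_m$ for one scalar $\lambda$. This proves the claim.

Consequently, $\max_\Theta\|F_\theta\|_F$ and $b$ are both norms on the finite-dimensional space of symmetric pairs modulo $(Q,R)$. Hence $\|F_{\theta^\sharp}\|_F\geq cb$ at some $\theta^\sharp\in\Theta$. For $a\in(0,1)$, the convex set $\Theta$ contains the ball of radius $a\delta$ about $(1-a)\theta^\sharp+a\theta_0$, and this ball lies within distance $Ca$ of $\theta^\sharp$. Taking $a$ to be a small constant and using the Lipschitz bound proves part~3.
\end{proof}

Now fix $\theta\in\Theta$. We measure the departure from optimal control by
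\[
e_t=u_t-K_\theta x_t,\qquad Z=\sum_t\|e_t\|^2 .
\]
Let $\xi_1=0$ and $\xi_{t+1}=L\xi_t+w_t$, so that $\xi_t$ is the optimally controlled state. Put $y_t=x_t-\xi_t$. Then $y_{t+1}=Ly_t+Be_t$, and Lemma~\ref{lem:stab} in Appendix~A gives
\begin{equation}\label{eq:energy}
\sum_{t=1}^{T+1}\|y_t\|^2\leq CZ,\qquad \sum_{t=1}^{T+1}\|\xi_t\|^2\leq CW .
\end{equation}

\begin{lemma}\label{lem:decomp}
Suppose that each $u_t$ is $\mathcal F_t$-measurable and $\E Z^2<\infty$. Then
\[
\Adv-Tg(\theta)=X+\widetilde Z+2Y+2\Gamma,\qquad\text{where } Y=\sum_te_t^\top D_\theta\xi_t,
\]
and the other terms satisfy
\begin{gather*}
|\E X|\leq C,\qquad \E X^2\leq CT,\qquad cZ\leq\widetilde Z\leq CZ,\\
|\E\Gamma|\leq C(\E Z)^{1/2},\qquad \E\Gamma^2\leq C(\E Z^2)^{1/2}.
\end{gather*}
Moreover,
\begin{equation}\label{eq:regZ}
c\,\E Z-C\leq\E\Reg\leq C(\E Z+1),\qquad c\,\E Z^2-CT\leq\E\Reg^2\leq C(\E Z^2+T).
\end{equation}
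\end{lemma}

\begin{proof}
Substitute $(x_t,u_t)=(\xi_t,K\xi_t)+(y_t,Ky_t+e_t)$ in $\Adv$. Let $X+Tg(\theta)$ be the cost of the first summand and $\widetilde Z$ the cost of the second.

We have $g(\theta)=\Tr((\tQ+K^\top\tR K)\Sigma)$, and $\E\xi_t\xi_t^\top$ converges to $\Sigma$ geometrically. Hence $|\E X|\leq C$. By Lemma~\ref{lem:stab}, $X+Tg(\theta)$ is a quadratic form of operator norm at most $C$ in $nT$ independent standard Gaussians, so its variance is at most $CT$.

The bound $\widetilde Z\leq CZ$ follows from~\eqref{eq:energy}. The bound $\widetilde Z\geq cZ$ follows from $\|e_t\|\leq\|Ky_t+e_t\|+k\|y_t\|$.

For the cross term, the definitions of $G$ and $D_\theta$ give
\[
\xi_t^\top\tQ y_t+(K\xi_t)^\top\tR(Ky_t+e_t)+(L\xi_t)^\top G(Ly_t+Be_t)=\xi_t^\top Gy_t+e_t^\top D_\theta\xi_t .
\]
Insert $L\xi_t=\xi_{t+1}-w_t$ and $Ly_t+Be_t=y_{t+1}$, and sum over $t$. The cross term then equals $2Y+2\Gamma$, with
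\[
\Gamma=\sum_tw_t^\top Gy_{t+1}-\xi_{T+1}^\top Gy_{T+1}.
\]
Since $y_{t+1}$ is $\mathcal F_t$-measurable, the sum is a martingale. It has mean zero and second moment at most $C\E Z$. The last term is at most $C\|\xi_{T+1}\|\sqrt Z$ in absolute value, and $\E\|\xi_{T+1}\|^4\leq C$. The bounds on $\Gamma$ follow from the Cauchy--Schwarz inequality.

Applying the decomposition to the weights $(Q,R)$ gives $\Reg=X+\widetilde Z+2\Gamma$. To obtain~\eqref{eq:regZ}, take the mean and the $L^2$ norm, and use $\sqrt z\leq az+1/(4a)$ with a small constant $a$.
\end{proof}

In the next two lemmas, $\pi$ has energy budget $M$, the strategy $s$ is arbitrary, and $\E=\E_{\theta,s}$. The budget implies
\begin{equation}\label{eq:sure}
Z+|\Adv-Tg(\theta)|\leq C(M+W).
\end{equation}
We write $d=n+m$ and $\mathcal B=\{W>8dM\}$.

\begin{lemma}\label{lem:peak}
We have
\begin{align}
\E Z^2&\leq C(M\,\E Z+1),\label{eq:Z2}\\
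|\E\Adv-Tg(\theta)|&\leq C\big(1+\E Z+b\sqrt{T\,\E Z}\big),\label{eq:mean}\\
\E(\Adv-Tg(\theta))^2&\leq C\big(T+\E Z^2+b^2T\,\E Z\big).\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Outside $\mathcal B$ we have $Z\leq CM$. By~\eqref{eq:sure} and Lemma~\ref{lem:chi}, $\mathcal B$ contributes at most $C$ to $\E Z^2$. This proves~\eqref{eq:Z2}.

By~\eqref{eq:energy} and Lemma~\ref{lem:conflict}, $|Y|\leq Cb\sqrt{ZW}$. The variable $W$ has mean $dT$ and variance $2dT$. Therefore $\E|Y|\leq Cb\sqrt{T\,\E Z}$ and
\[
\E Y^2\leq Cb^2\big(dT\,\E Z+\sqrt{2dT\,\E Z^2}\big)\leq C\big(b^2T\,\E Z+T+\E Z^2\big).
\]
The remaining claims follow from Lemma~\ref{lem:decomp}.
\end{proof}

\begin{lemma}\label{lem:imitate}
There is a constant $h_0>0$ such that, for $0<h\leq h_0/\sqrt M$, $\|\Delta\|_F\leq1$, and $\theta'=(A-h\Delta K_\theta,\,B+h\Delta)$,
\[
\E_{\theta',s}\Adv-\E_{\theta,s}\Adv\leq Ch\sqrt{\E Z\,\big(T+\E Z^2+b^2T\,\E Z\big)}.
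\]
\end{lemma}

\begin{proof}
Given the seeds, $u_t$ is the same function of $x_1,\ldots,x_t$ under $(\theta,s)$ and under $(\theta',s)$. The conditional mean of $x_{t+1}$ under $\theta'$ exceeds the one under $\theta$ by $f_t=h\Delta e_t$. Hence the likelihood ratio of the seeds and states is
\[
\Lambda=\exp\Big(\sum_tw_t^\top f_t-\tfrac12I\Big),\qquad I=\sum_t\|f_t\|^2\leq h^2Z.
\]
The cost $\Adv$ is a function of the seeds and states that does not involve the system, and $\E\Lambda=1$. With $U=\Adv-Tg(\theta)$, Lemma~\ref{lem:lr} gives
\[
\E_{\theta',s}\Adv-\E\Adv=\E[U(\Lambda-1)]\leq\big(\E[U^2e^{2I}]\big)^{1/2}\big(2h^2\,\E Z\big)^{1/2}.
\]
By~\eqref{eq:sure}, we can choose $h_0$ so that $2I\leq(1+W/M)/8$. Then $e^{2I}\leq C$ outside $\mathcal B$. On $\mathcal B$ we have $U^2e^{2I}\leq C(M+W)^2e^{W/8}$. Lemma~\ref{lem:chi} thus yields $\E[U^2e^{2I}]\leq C(\E U^2+1)$, and~\eqref{eq:second} completes the proof.
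\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define the finite quantities
\[
\bar z=1+\sup_{\theta\in\Theta}\E_{\theta,s_\theta}Z,\qquad \bar v=T+\sup_{\theta\in\Theta}\E_{\theta,s_\theta}Z^2,
\]
and note that $\bar z\leq2\bar v$. We first prove that
\begin{equation}\label{eq:master}
bT\leq C\big(\sqrt{\bar z\bar v}+b\sqrt T\,\bar z\big).
\end{equation}
If $b\leq1/\sqrt M$, then $bT\leq\sqrt T\leq\sqrt{\bar z\bar v}$. We may thus assume that $b>1/\sqrt M$.

Let $h=h_1/\sqrt M$, where $h_1\leq h_0$ is a small constant. Then $h\leq h_1b$. Let $\theta^{(0)}$ be the centre of the ball in Lemma~\ref{lem:conflict}, and define
\[
\theta^{(i+1)}=\theta^{(i)}+h\big(-\Delta_iK_{\theta^{(i)}},\ \Delta_i\big),\qquad \Delta_i=F_{\theta^{(i)}}/\|F_{\theta^{(i)}}\|_F,
\]
for $0\leq i<N=\lfloor\delta_1/((1+k)h)\rfloor$. Each step has length at most $(1+k)h$, so the path stays in the ball. For small $h_1$ we have $c\leq Nh\leq C$. The second derivatives of $g$ on $\Theta$ are bounded by $C$. By Lemma~\ref{lem:conflict} and Taylor's theorem, each step therefore increases $g$ by at least $c_0bh-Ch^2$, which is at least $c_0bh/2$ for small $h_1$. Hence
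\begin{equation}\label{eq:climb}
g(\theta^{(N)})-g(\theta^{(0)})\geq cb.
\end{equation}

Write $a(\theta)=\E_{\theta,s_\theta}\Adv$. At $\theta^{(i+1)}$ the advisor is free to use $s_{\theta^{(i)}}$. Its $\nu$-optimality and Lemma~\ref{lem:imitate} therefore give
\[
a(\theta^{(i+1)})-a(\theta^{(i)})\leq Ch\big(\sqrt{\bar z\bar v}+b\sqrt T\,\bar z\big)+\nu .
\]
We sum over $i$, using $Nh\leq C$ and $N\leq C\sqrt M$. Applying~\eqref{eq:mean} at the two endpoints and then~\eqref{eq:climb}, we obtain
\[
cbT\leq C\big(\sqrt{\bar z\bar v}+b\sqrt T\,\bar z\big)+C\nu\sqrt M+C\big(\bar z+b\sqrt{T\bar z}\big).
\]
If the constant in the hypothesis on $\nu$ is small enough, the term $C\nu\sqrt M$ is at most half of the left-hand side. Also, $\bar z\leq\sqrt{2\bar z\bar v}$ and $\sqrt{\bar z}\leq\bar z$. This proves~\eqref{eq:master}.

By~\eqref{eq:Z2}, $\bar v\leq CM\bar z$. Since $b\sqrt T\leq\sqrt M$, inequality~\eqref{eq:master} gives $\bar z\geq cbT/\sqrt M$. It also shows that either $\bar z\geq c\sqrt T$ or $\bar z\bar v\geq cb^2T^2$. Finally, \eqref{eq:regZ} gives $r\geq c\bar z-C$ and $\bar v\leq C(V+T)$. Both inequalities in~\eqref{eq:lower} follow.
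\end{proof}

\section{Audited Hint for $B_*$}\label{sec:upper}

We now give an algorithm that attains the lower bound up to an additive $O(\log T)$. Denote the true system by $\theta_*=(A_*,B_*)$ and its optimal gain by $K_*$. The algorithm is given a number $\beta\in[b,1]$, but not the advisor's weights.

Before the first input, the controller asks for the correction $B_*-B_0$. It adds the reply to $B_0$, projects the result onto $\{B:\|B-B_0\|_F\leq\delta\}$, and calls it the \emph{report} $\hB$. Later hints are ignored. As in~\cite{AGL22,CCK20}, the controller then estimates $A_*$ by least squares over epochs of geometrically growing length and applies certainty equivalence.

In the second half of the horizon, the controller may audit the report. An audit of level $j$ adds a random probing signal to the input and tests whether the error in $\hB$ exceeds
\[
\epsilon_j=8^j/\sqrt M .
\]
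If the test fails, the controller injects noise with energy of order $M$, which is costly for both parties.

The levels are chosen for the following reason. An error of size $\epsilon$ saves the advisor at most order $bT\epsilon$. A penalty of size $M$ offsets this saving if it is imposed with probability of order $bT\epsilon/M$. Larger errors must therefore be audited more often. They are also much cheaper to detect, and the expected costs of the levels form a geometric series.

\begin{algorithm}[t]
\caption{\textbf{Online Adaptive Control with an Audited Hint for $B_*$}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, budget $M\geq T$, conflict bound $\beta\leq1$, penalty constant $\mu$, $A_0$, $B_0$, $\delta$, $k$
\STATE replace $M$ by $\min\{M,T^2\}$; set $n_T=\lfloor\log_2T\rfloor-1$, $\tau_i=2^{i-1}$, $q=\lfloor T/4\rfloor$, $A_1=A_0$
\STATE receive the hint and form the report $\hB$
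\FOR{$i=1,\ldots,n_T$}
\STATE play $u_t=K_ix_t$ for $\tau_i\leq t<\tau_{i+1}$, where $K_i=\dare(A_i,\hB,Q,R)$
\STATE set $S_i=\tau_i^{-1}\sum_{t=\tau_i}^{\tau_{i+1}-1}x_tx_t^\top$ and $A_{i+1}=A_0$
\IF{$S_i\succeq\frac12I_n$}
\STATE compute $\bar A=\tau_i^{-1}\sum_{t=\tau_i}^{\tau_{i+1}-1}(x_{t+1}-\hB u_t)x_t^\top S_i^{-1}$
\STATE if $\|\bar A-A_0\|_F\leq(2k+2)\delta$, accept the estimate: $A_{i+1}=\bar A$
\ENDIF
\ENDFOR
\STATE set $\widehat A=A_{n_T+1}$ and $K_{n_T+1}=\dare(\widehat A,\hB,Q,R)$
\STATE for $\tau_{n_T+1}\leq t\leq T$ play $u_t=K_{n_T+1}x_t+v_t$, where $v_t=0$ unless it is set below
\STATE draw a level $j\in\{j\geq0:\epsilon_j\leq1\}$ with probability $p_j=\beta T\epsilon_j/(2M)$, and no level with the remaining probability; draw $\zeta_t$ i.i.d.\ uniform on $\{-1,1\}^m$
\IF{level $j$ was drawn}
\STATE (probe) for $T-2q<t\leq T-q$ use $v_t=a_j\zeta_t$, where $a_j=4^{-j}\sqrt{M/T}$
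\STATE compute $H=(a_jq)^{-1}\sum_{t=T-2q+1}^{T-q}(x_{t+1}-\widehat Ax_t-\hB u_t)\zeta_t^\top$
\IF{$\|H\|_F>\epsilon_j$}
\STATE (penalty) for $T-q<t\leq T$ use $v_t=\mu\sqrt{M/T}\,\zeta_t$
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is well defined for $T\geq4$. Indeed, $\sum_jp_j\leq4/7$, and $T/4<\tau_{n_T+1}\leq T/2$, so the probe starts after the last update of the gain.

\begin{theorem}\label{thm:upper}
There are constants $\mu,\kappa_0,T_0,C$, independent of $\kappa$, such that the following holds for $T\geq T_0$, $M\geq T$, and $b\leq\beta\leq1$. Algorithm~\ref{alg} has energy budget $M$ for every $\kappa\geq\kappa_0$, and $\|v_t\|\leq C\sqrt{M/T}$. Let $\theta_*\in\Theta$ and $\nu\geq0$. Suppose that the advisor's expected cost exceeds its expected cost under the report $\hB=B_*$ by at most $\nu$. Then
\[
\E\Reg\leq C\Big(\frac{\beta T}{\sqrt M}+\log T+\nu\Big),\qquad
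\E\Reg^2\leq CM\Big(\frac{\beta T}{\sqrt M}+\log T+\nu\Big).
\]
\end{theorem}

The advisor does not have to be truthful, or even close to optimal. It only has to avoid reports that are much worse for it than the truth. Taking $\beta=b$ and $M=(bT/r)^2$ gives the following trade-off.

\begin{corollary}
Let $T\geq T_0$, $\log T\leq r\leq b\sqrt T$, and $\nu\leq r$. There is a policy with a finite energy budget for which every $\nu$-optimal strategy, at every $\theta_*\in\Theta$, gives
\[
\E\Reg\leq Cr\qquad\text{and}\qquad \E\Reg^2\leq Cb^2T^2/r.
\]
\end{corollary}

The product of these bounds has the order $b^2T^2$ that appears in~\eqref{eq:lower}.

We analyze the algorithm for a fixed report $\hB$, and write $\epsilon=\|\hB-B_*\|_F\leq1$. Replacing $M$ by $\min\{M,T^2\}$ increases $\beta T/\sqrt M$ by at most one, so we assume that $M\leq T^2$. Lemmas~\ref{lem:est} and~\ref{lem:gain} treat the \emph{unperturbed run}, which has the same noise and $v_t\equiv0$. It uses the same gains as the actual run. Lemma~\ref{lem:audit} treats the audit, and the proof of the theorem then compares each report with the truthful one. The constants in the three lemmas do not depend on $\mu$.

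All pairs $(A_i,\hB)$ lie in $\Theta^+$. By Lemma~\ref{lem:stab}, the unperturbed states satisfy
\begin{equation}\label{eq:omega}
\|x_t\|\leq C\omega_t,\qquad \omega_t=\sum_{i<t}(1-\ell)^{t-1-i}\|w_i\|,\qquad \|\omega_t\|_{L^8}\leq C.
\end{equation}

The usual mean-square bound on the gain is not enough here, because the advisor's cost depends on the error in the gain to first order. We also need the bias to be small.

\begin{lemma}\label{lem:est}
For $1\leq i\leq n_T+1$,
\[
\|A_i-A_*\|_{L^4}+\|K_i-K_*\|_{L^4}\leq C(\epsilon+\tau_i^{-1/2}),\qquad \|\E K_i-K_*\|\leq C(\epsilon+\tau_i^{-1}).
\]
\end{lemma}

\begin{proof}
The case $i=1$ is clear. Fix $i\leq n_T$; we prove the bounds for $i+1$. Write $\tau=\tau_i$ and $L_i=A_*+B_*K_i$, and let all sums over $t$ run over epoch $i$. The matrix $\Sigma_i=\sum_{j\geq0}L_i^j(L_i^j)^\top\succeq I_n$ is $\mathcal F_{\tau_i}$-measurable.

Summing $x_{t+1}x_{t+1}^\top$ over the epoch gives $S_i-L_iS_iL_i^\top=I_n+\Xi$, where
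\[
\tau\Xi=x_{\tau_i}x_{\tau_i}^\top-x_{\tau_{i+1}}x_{\tau_{i+1}}^\top+\sum_t\big(L_ix_tw_t^\top+w_tx_t^\top L_i^\top+w_tw_t^\top-I_n\big).
\]
Hence $S_i-\Sigma_i=\sum_{j\geq0}L_i^j\Xi(L_i^j)^\top$. Put $N_i=\tau^{-1}\sum_tw_tx_t^\top$. By~\eqref{eq:stab}, \eqref{eq:omega}, and Lemma~\ref{lem:burk},
\begin{equation}\label{eq:conc}
\|S_i-\Sigma_i\|_{L^4}+\|N_i\|_{L^4}\leq C\tau^{-1/2}.
\end{equation}

When $S_i\succeq\frac12I_n$, the least squares estimate is
\[
\bar A=A_*+(B_*-\hB)K_i+N_iS_i^{-1}.
\]
If in addition $\|N_i\|_F\leq\delta/2$, then $\|\bar A-A_0\|_F\leq\delta+2k\delta+\delta$, and the estimate is accepted. By~\eqref{eq:conc} and Markov's inequality, the probability that no estimate is accepted is at most $C\tau^{-2}$. On acceptance, $\|A_{i+1}-A_*\|_F\leq k\epsilon+2\|N_i\|_F$, and this error is always at most $C$. The $L^4$ bound on $A_{i+1}-A_*$ follows.

For the bias, note that $\E[N_i\Sigma_i^{-1}]=0$. On acceptance,
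\[
\|A_{i+1}-A_*-N_i\Sigma_i^{-1}\|_F\leq k\epsilon+2\|N_i\|_F\|S_i-\Sigma_i\|_F .
\]
Otherwise the left-hand side is at most $C+\|N_i\|_F$. Taking expectations and using~\eqref{eq:conc}, we get $\|\E A_{i+1}-A_*\|\leq C(\epsilon+\tau^{-1})$.

The map $\theta\mapsto K_\theta$ has bounded first and second derivatives on the convex set $\Theta^+$. The first fact gives the $L^4$ bound on $K_{i+1}-K_*$. A first-order expansion at $\theta_*$ gives
\[
\|\E K_{i+1}-K_*\|\leq C\big(\|\E A_{i+1}-A_*\|+\epsilon+\E\|A_{i+1}-A_*\|_F^2\big)\leq C(\epsilon+\tau^{-1}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gain}
Let $Z^0$ and $Y^0$ be the variables $Z$ and $Y$ of Lemma~\ref{lem:decomp} for the unperturbed run. Then
\[
\E Z^0\leq C(T\epsilon^2+\log T),\qquad |\E Y^0|\leq Cb(T\epsilon+\log T).
\]
\end{lemma}

\begin{proof}
Regard the times $\tau_{n_T+1},\ldots,T$ as epoch $n_T+1$. Then epoch $i$ has length at most $4\tau_i$, and in it $e_t=E_ix_t$, where $E_i=K_i-K_*$. By Lemma~\ref{lem:est}, \eqref{eq:omega}, and the Cauchy--Schwarz inequality,
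\begin{equation}\label{eq:sumE}
\sum_i\ \sum_{t\text{ in epoch }i}\E\big[\|E_i\|^2\omega_t^2\big]\leq C\sum_i\tau_i(\epsilon^2+\tau_i^{-1})\leq C(T\epsilon^2+\log T).
\end{equation}
This proves the first bound.

For the second, let $D$, $L$, $\Sigma$ be the matrices at $\theta_*$, and write
\[
e_t^\top D\xi_t=\xi_t^\top E_i^\top D\xi_t+y_t^\top E_i^\top D\xi_t .
\]
The matrix $E_i$ is bounded and $\mathcal F_{\tau_i}$-measurable, and for $t\geq\tau_i$,
\[
\E[\xi_t\xi_t^\top\mid\mathcal F_{\tau_i}]=\Sigma+L^{t-\tau_i}\big(\xi_{\tau_i}\xi_{\tau_i}^\top-\Sigma\big)(L^{t-\tau_i})^\top .
\]
Since $\|D\|\leq Cb$, the expected sum of the first terms over epoch $i$ is at most
\[
Cb\big(\tau_i\|\E E_i\|+1\big)\leq Cb(\tau_i\epsilon+1)
\]
in absolute value. For the second terms, we use $\|\xi_t\|\leq C\omega_t$, the Cauchy--Schwarz inequality, \eqref{eq:energy}, and~\eqref{eq:sumE}. Their expected sum over all epochs is at most $Cb(T\epsilon^2+\log T)$ in absolute value. Adding these bounds and using $\epsilon\leq1$ proves the claim.
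\end{proof}

\begin{lemma}\label{lem:audit}
There are constants $c_2,C_2,T_0$ such that, for $T\geq T_0$:
\begin{enumerate}
\item if $\epsilon=0$, then $\E\sum_t\|v_t\|^2\leq C(1+\mu^2)\beta T/\sqrt M$;
\item if $\epsilon\geq C_2/\sqrt M$, then $\E\sum_t\|v_t\|^2\geq c_2\mu^2\beta T\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on level $j$ being drawn, which does not affect the law of $\widehat A$. Let $\Phi=A_*-\widehat A+(B_*-\hB)K_{n_T+1}$. Then $\|\Phi\|\leq C$, and Lemma~\ref{lem:est} gives $\|\Phi\|_{L^4}\leq C(\epsilon+T^{-1/2})$. During the probe,
\[
x_{t+1}-\widehat Ax_t-\hB u_t=a_j(B_*-\hB)\zeta_t+\Phi x_t+w_t .
\]
With sums over the $q$ probing steps, it follows that
\[
H-(B_*-\hB)=\frac1q\sum_t(B_*-\hB)(\zeta_t\zeta_t^\top-I_m)+\frac1{a_jq}\sum_t(\Phi x_t+w_t)\zeta_t^\top .
\]
Both sums are martingales for the filtration that reveals $(w_t,\zeta_t)$ at step $t$. By Lemma~\ref{lem:stab}, $\|x_t\|\leq C(\omega_t+a_j)$, so
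\[
\|\Phi x_t+w_t\|_{L^4}\leq C\big(1+a_j(\epsilon+T^{-1/2})\big).
\]
We now apply Lemma~\ref{lem:burk}. Using $1/(a_j\sqrt T)=2^{-j}\epsilon_j$ and $1/T\leq1/\sqrt M\leq2^{-j}\epsilon_j$, we obtain
\begin{equation}\label{eq:H}
\|H-(B_*-\hB)\|_{L^4}\leq C\big(2^{-j}\epsilon_j+\epsilon/\sqrt T\big).
\end{equation}

Suppose that $\epsilon=0$. By~\eqref{eq:H} and Markov's inequality, the penalty is imposed with conditional probability at most $C16^{-j}$. The probe has energy at most $mM16^{-j}$, and the penalty has energy at most $m\mu^2M$. Hence
\[
\E\sum_t\|v_t\|^2\leq C(1+\mu^2)\sum_jp_jM16^{-j}=C(1+\mu^2)\frac{\beta T}{2\sqrt M}\sum_j2^{-j},
\]
which proves part~1.

Now suppose that $\epsilon\geq C_2/\sqrt M$, with $C_2\geq2$. Let $j$ be the largest index with $C_2\epsilon_j\leq\epsilon$. Then $\epsilon/(8C_2)<\epsilon_j\leq1$, so $j$ is one of the levels. At this level the test is passed only if $\|H-(B_*-\hB)\|_F\geq\epsilon/2$. By~\eqref{eq:H}, this has conditional probability at most $C(C_2^{-1}+T^{-1/2})^4$, which is at most $1/2$ if $C_2$ and $T_0$ are large. The penalty is thus imposed with probability at least
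\[
p_j/2\geq\beta T\epsilon/(32C_2M).
\]
Its energy is $mq\mu^2M/T\geq\mu^2M/5$ for $T\geq20$. Part~2 follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By construction, $\|v_t\|\leq\sqrt m\max\{1,\mu\}\sqrt{M/T}$. Once the constant $\mu$ is fixed below, Lemma~\ref{lem:stab} gives the energy budget with some constant $\kappa_0$.

Fix a report. By linearity, the sequence $(x_t,u_t)$ is the sum of three sequences. These are the unperturbed run, the noiseless response to the probe, and the noiseless response to the penalty. The last two are computed under the gain $K_{n_T+1}$.

Condition on the noise, the level, and the probing signs. This determines the first two sequences and the outcome of the test, while the third sequence has mean zero. Conditioning on the noise and the level alone determines the first sequence, while the second has mean zero. All cross terms in $\Adv$ and in $\Reg$ therefore have expectation zero. As in the bounds on $\widetilde Z$ in Lemma~\ref{lem:decomp}, the cost of each response lies between $c$ and $C$ times the energy of the corresponding signal $v_t$, for either pair of weights.

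Define
\[
\mathcal E(\hB)=\E\Big[Z^0+\sum_t\|v_t\|^2\Big],\qquad \varphi(\hB)=\E\Adv-Tg(\theta_*).
\]
Applying Lemmas~\ref{lem:decomp} and~\ref{lem:gain} to the unperturbed run, we obtain
\begin{gather}
\E\Reg\leq C\big(\mathcal E(\hB)+1\big),\label{eq:u1}\\
c_1\mathcal E(\hB)-C_1(bT\epsilon+\log T)\leq\varphi(\hB)\leq C\big(\mathcal E(\hB)+bT\epsilon+\log T\big),\label{eq:u2}
\end{gather}
with constants that do not depend on $\mu$. We now fix $\mu^2=2C_1/(c_1c_2)$, and write $r_0=\beta T/\sqrt M+\log T$.

For the truthful report, Lemma~\ref{lem:gain} and part~1 of Lemma~\ref{lem:audit} give $\mathcal E(B_*)\leq Cr_0$. Hence $\varphi(B_*)\leq Cr_0$ by~\eqref{eq:u2}.

For an arbitrary report, we claim that
\[
C_1bT\epsilon\leq\tfrac12c_1\mathcal E(\hB)+C_1C_2r_0 .
\]
If $\epsilon<C_2/\sqrt M$, the second term on the right suffices. Otherwise the first term suffices, by part~2 of Lemma~\ref{lem:audit}, the choice of $\mu$, and $b\leq\beta$. Substituting the claim in~\eqref{eq:u2} gives $\varphi(\hB)\geq\frac12c_1\mathcal E(\hB)-Cr_0$. Together with~\eqref{eq:u1} and $\varphi(B_*)\leq Cr_0$, this yields
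\[
\E\Reg\leq Cr_0+C_3\big(\varphi(\hB)-\varphi(B_*)\big)
\]
for every report.

The report is made before any noise or any of the controller's randomness is revealed. We may therefore average this inequality over the advisor's randomization. By hypothesis, the average of $\varphi(\hB)-\varphi(B_*)$ is at most $\nu$, so $\E\Reg\leq C(r_0+\nu)$.

Finally, \eqref{eq:regZ} and~\eqref{eq:Z2}, applied with $\kappa=\kappa_0$, give
\[
\E\Reg^2\leq C(\E Z^2+T)\leq CM(\E Z+1)\leq CM(r_0+\nu).\qedhere
\]
\end{proof}

\appendix
\setcounter{section}{1}
\setcounter{theorem}{0}
\section*{Appendix A.}

\begin{lemma}\label{lem:stab}
Let $(A,B)\in\Theta$ and $\theta_t\in\Theta^+$. If $z_1=0$ and $z_{t+1}=(A+BK_{\theta_t})z_t+f_t$, then
\[
\|z_t\|\leq C\sum_{i<t}(1-\ell)^{t-1-i}\|f_i\|,\qquad \sum_{t=1}^{T+1}\|z_t\|^2\leq C\sum_{t=1}^T\|f_t\|^2 .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:stab}, $\|P_0^{1/2}z_{t+1}\|\leq(1-\ell)\|P_0^{1/2}z_t\|+\|P_0^{1/2}f_t\|$. Iterating gives the first bound. The second follows from Young's convolution inequality.
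\end{proof}

\begin{lemma}[\cite{Burk}]\label{lem:burk}
If $X_1,\ldots,X_N$ is a martingale difference sequence of matrices, then
\[
\Big\|\sum_{i=1}^NX_i\Big\|_{L^4}\leq C\Big(\sum_{i=1}^N\|X_i\|_{L^4}^2\Big)^{1/2},
\]
where $C$ depends only on the size of the matrices.
\end{lemma}

This is Burkholder's square function inequality, applied to each entry and combined with the triangle inequality in $L^2$.

\begin{lemma}\label{lem:chi}
Let $W$ be chi-squared with $dT$ degrees of freedom, let $M\geq T$, and let $\mathcal B=\{W>8dM\}$. Then $\E[(M+W)^2e^{W/8}\mathbf 1\{\mathcal B\}]\leq C$.
\end{lemma}

\begin{proof}
On $\mathcal B$ we have $(M+W)^2\leq4W^2\leq Ce^{W/16}$ and $1\leq e^{W/16-dT/2}$. The expectation is therefore at most $Ce^{-dT/2}\,\E e^{W/4}=Ce^{-dT/2}2^{dT/2}\leq C$.
\end{proof}

\begin{lemma}\label{lem:lr}
Let $f_t\in\real^n$ be $\mathcal F_t$-measurable. Define $I_t=\sum_{i\leq t}\|f_i\|^2$ and $\Lambda_t=\exp(\sum_{i\leq t}w_i^\top f_i-I_t/2)$. Then
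\[
\E\big[e^{-2I_T}(\Lambda_T-1)^2\big]\leq2\,\E I_T .
\]
\end{lemma}

\begin{proof}
Put $\lambda=\|f_t\|^2$. Given $\mathcal F_t$, the ratio $\Lambda_t/\Lambda_{t-1}$ has mean $1$ and variance $e^\lambda-1$. Since $\Lambda_{t-1}^2\leq2(\Lambda_{t-1}-1)^2+2$,
\begin{align*}
\E[(\Lambda_t-1)^2\mid\mathcal F_t]&=(\Lambda_{t-1}-1)^2+\Lambda_{t-1}^2(e^\lambda-1)\\
&\leq(2e^\lambda-1)(\Lambda_{t-1}-1)^2+2(e^\lambda-1)\\
&\leq e^{2\lambda}\big((\Lambda_{t-1}-1)^2+2\lambda\big).
\end{align*}
Multiplying by the $\mathcal F_t$-measurable variable $e^{-2I_t}$ and taking expectations gives
\[
\E\big[e^{-2I_t}(\Lambda_t-1)^2\big]\leq\E\big[e^{-2I_{t-1}}(\Lambda_{t-1}-1)^2\big]+2\,\E\|f_t\|^2 .
\]
The claim follows by induction, starting from $\Lambda_0=1$.
\end{proof}

\end{document}
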